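# A Single-Inequality Approach to the Convergence of DC Energy-Based Reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tschernutter, Diego-Castro and Kasiński minimize a ReLU energy with the difference-of-convex algorithm (DCA). Their main theorem says that the iteration stops at a DC critical point, and that this point is a local minimum exactly when one subdifferential contains the other. Existing proofs use separate energy estimates for termination and for the two directions of the criterion. We derive all three from one inequality, which needs only the definitions of convexity and of a subgradient. The proof uses no max-affine representation, subdifferential calculus, sufficient-decrease estimate or duality. We also give a short proof of the same authors' two approximation theorems, in every dimension and without their regularity hypothesis.

## 1 Introduction

Energy-based reasoning answers a problem $y$ by searching for a state $x$ of low energy $E_\theta(x,y)$. One would like to know that the search ends, and to recognize when it ends at a local minimum. Tschernutter, Diego-Castro and Kasiński [13, Theorem 1] obtain both guarantees for a quadratic plus a shallow ReLU network. They write one component of the energy as a maximum over activation patterns and then invoke three results of DC programming from [4].

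A direct proof is possible because the algorithm itself can test local optimality. Our one inequality says that a DCA step which moves lowers the energy along the whole segment it traverses. If $\partial h(x)\not\subseteq\partial g(x)$, some choice of subgradient gives a step leading out of $x$, so $x$ is not a local minimum. If $\partial h(x)\subseteq\partial g(x)$, the step from every nearby point leads into $x$, so $x$ is one.

This note contributes the following.

1. We prove [13, Theorem 1] in full, for output weights of both signs, from a single energy inequality (Section 3).
2. We replace the proofs of [13, Theorems 2 and 3] by one short argument with a stronger conclusion (Section 4.1).

## 2 Related Work

**Polyhedral DC Programming.** Finite convergence and the local optimality criterion are classical results, due in this form to Pham Dinh and Le Thi [4, 9]. The shortest complete proof that we could assemble from the literature has the four parts in Table 1.

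| Part | Earlier argument | This note |
|---|---|---|
| Structure of $h$ | Max-affine representation [13, Lemma 2], the formula for the subdifferential of a maximum, and stability of active sets [3, proof of Theorem 3.3] | Nonzero preactivations locally keep their signs (Lemma 1) |
| Termination | First-order optimality and strong convexity give sufficient decrease [7, Lemma 3.2]; there are finitely many subproblems [9] | Lemma 2 at the lowest iterate |
| Necessity | A local minimum of $g-h$ is a local, hence global, minimum of a convex majorant [7, Theorem 3.5] | Lemma 2 at $x^*$ |
| Sufficiency | Two subgradient inequalities at different points are added [3, Theorem 3.3] | Lemma 2 at points near $x^*$ |

*Table 1: Ingredients of the earlier proof and of ours.*

**Origins of the Ideas.** Combining descent with finiteness is the classical termination argument [9]. Lemma 1 is the part we need of the known inclusion $\partial h(z)\subseteq\partial h(x)$ for $z$ near $x$, see [3]. Mine and Fukushima [6] already used the direction towards the subproblem's solution as a descent direction when one component is smooth. Leaving a critical point by changing the subgradient is the restart idea of [10]. Dao and Tam [1, Proposition 5.2] relate local minima of a minimum of convex functions to its active pieces and to proximal fixed points. What we add is the observation that descent along the segment makes the other estimates unnecessary.

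**Sign-Constrained Approximation.** The approximation theorems of [13] use the density of weakly convex functions [12] together with representation results for convex ReLU networks. Park and Kim [8] combine a fixed quadratic with deep input convex networks. Shallow networks with nonnegative output weights do not approximate all convex functions in dimension two or more [2, Remark 1]. We avoid this obstruction by letting the quadratic depend on the accuracy. Our reduction to ridge functions is standard, see [11].

## 3 A Direct Analysis of the DC Framework

This section fixes the notation and states two lemmas and the main theorem.

### 3.1 Energy Landscapes

Fix the problem $y$, and with it the parameters $\rho>0$, $\xi,w_i\in\mathbb R^n$ and $\omega,\alpha_i,b_i\in\mathbb R$ for $1\le i\le N$. Write $\ell_i(x)=\langle w_i,x\rangle+b_i$ and $\sigma(t)=\max(t,0)$. The energy of [13] is

$$E(x)=\frac\rho2\|x\|^2-\langle\xi,x\rangle-\omega+\sum_{i=1}^N\alpha_i\sigma(\ell_i(x))=g(x)-h(x),\tag{1}$$

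where

$$g(x)=\frac\rho2\|x\|^2+\sum_{\alpha_i>0}\alpha_i\sigma(\ell_i(x)),\qquad h(x)=\langle\xi,x\rangle+\omega+\sum_{\alpha_i<0}|\alpha_i|\sigma(\ell_i(x)).$$

For a function $f$ and a vector $u$, put $f_u=f-\langle u,\cdot\rangle$. By definition, $u\in\partial f(x)$ means that $x$ minimizes $f_u$.

Let $H(t)=1$ for $t\ge0$ and $H(t)=0$ otherwise. The algorithm uses the vector

$$v(x)=\xi+\sum_{\alpha_i<0}|\alpha_i|\,H(\ell_i(x))\,w_i,$$

which takes only finitely many values.

**Lemma 1.** *For every $x$, we have $v(z)\in\partial h(x)$ for all $z$ in a neighborhood of $x$, including $z=x$.* The proof is in Appendix A.1.

### 3.2 Termination and Local Minimality

The function $g_u$ is continuous, coercive and strictly convex, so it has exactly one minimizer $T(u)$. Thus

$$u\in\partial g(x)\iff T(u)=x.\tag{2}$$

The DCA routine is

$$x_{k+1}=S(x_k),\qquad S(x)=T(v(x)).$$

In [13], $T(u)$ is computed by a quadratic program, which minimizes $\frac\rho2\|x\|^2-\langle u,x\rangle+\sum_{\alpha_i>0}\alpha_is_i$ subject to $s_i\ge\ell_i(x)$ and $s_i\ge0$. This gives the same point, because for fixed $x$ the best choice is $s_i=\sigma(\ell_i(x))$.

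The next lemma is our only energy estimate.

**Lemma 2.** *If $u\in\partial h(x)$ and $T(u)\ne x$, then*

$$E\big((1-t)x+tT(u)\big)<E(x)\qquad\text{for all }0<t\le1.$$

The proof is in Appendix A.2.

**Theorem 1** ([13, Theorem 1]). *For every $x_0\in\mathbb R^n$, the DCA sequence is eventually constant, and its final value $x^*$ satisfies*

$$\partial g(x^*)\cap\partial h(x^*)\ne\emptyset.$$

*This point is a local minimum of $E$ if and only if*

$$\partial h(x^*)\subseteq\partial g(x^*).\tag{3}$$

The proof is in Appendix A.3.

The argument is not special to ReLU networks. Let $h$ be any maximum of finitely many affine functions, and let $v(z)$ be the slope of the first piece that is maximal at $z$. Lemma 1 still holds, since a piece that is not maximal at $x$ is not maximal near $x$. The other two proofs are unchanged.

## 4 Energies with Nonpositive Output Weights

The scalable algorithm of [13] works under a sign restriction.

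**Assumption 1.** Every output weight in (1) satisfies $\alpha_i\le0$.

Then $T(u)=u/\rho$, and $\partial g(x)$ is a singleton. It is asserted in [13, Lemma 4] that (3) is automatic in this case. That assertion is not part of Theorem 1, and it needs a correction. On $\mathbb R$, take $g(x)=x^2/2$ and $h(x)=\sigma(x)-x$. Every $x_0\ge0$ has $v(x_0)=0$, so the routine stops at $0$. However, $E(-t)=t^2/2-t<E(0)$ for $0<t<2$.

The assertion does hold for generic parameters. Absorb the neurons with $w_i=0$ into $\omega$. The final point has the form $(\xi+\sum_{i\in I}|\alpha_i|w_i)/\rho$ for some index set $I$. If $\xi$ avoids finitely many hyperplanes, no $\ell_j$ vanishes at any such point. Then $h$ is affine near $x^*$, so $\partial h(x^*)$ is a singleton and criticality gives (3).

### 4.1 Approximation in Every Dimension

We use the Stone–Weierstrass theorem [5, Chapter III]: an algebra of continuous real functions on a compact set is uniformly dense if it contains the constants and separates points.

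**Theorem 2.** *Let $\mathbb X\subset\mathbb R^n$ be compact. Every continuous $f:\mathbb X\to\mathbb R$ is a uniform limit of energies (1) satisfying Assumption 1.*

*Proof.* Let $\mathcal K$ be the set of such limits. It is closed under sums and uniform limits. Letting $\rho\downarrow0$ shows that it contains the functions (1) with $\rho=0$ and all $\alpha_i\le0$. Choose $R>0$ with $\|x\|\le R$ on $\mathbb X$.

Let $\psi$ be continuous and concave on $[-R,R]$. Its piecewise linear interpolant with knots $t_j$ is an affine function minus $\sum_jc_j\sigma(t-t_j)$, where $c_j\ge0$ is the drop in slope at $t_j$. Refining the knots shows that $\psi(\langle e,\cdot\rangle)\in\mathcal K$ for every unit vector $e$.

Now let $\varphi\in C^2(\mathbb R)$ and let $e_1$ be a unit vector. Choose $c>0$ with $\varphi''\le2c$ on $[-R,R]$. Extend $e_1$ to an orthonormal basis and write $s_j=\langle e_j,x\rangle$. Then

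$$\varphi(s_1)=c\|x\|^2+\big(\varphi(s_1)-cs_1^2\big)+\sum_{j=2}^n\big(-cs_j^2\big).$$

The first term is an energy, and each other term is a concave function of one $s_j$ on $[-R,R]$. Hence $\varphi(\langle e_1,\cdot\rangle)\in\mathcal K$.

In particular, $\mathcal K$ contains all finite sums $\sum_ka_k\exp\langle q_k,x\rangle$ with $a_k\in\mathbb R$ and $q_k\in\mathbb R^n$. These form an algebra that contains the constants and separates points, so $\mathcal K=C(\mathbb X)$. $\square$

In [13], $f$ is called *convexly-regular* if, for each $\epsilon>0$, it is within $\epsilon$ of a function $\frac\rho2\|x\|^2-r$, where $r$ is convex and within $\epsilon$ of a convex shallow ReLU network (skip connections allowed). Theorem 2 of [13] is our Theorem 2 restricted to such $f$ and to convex $\mathbb X$. Taking $r=h$ shows that every continuous $f$ on a compact convex set is convexly-regular. The case $n=1$ is Theorem 3 of [13].

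## 5 Conclusion

Termination and both directions of the local optimality criterion follow from descent along one DCA segment. The approximation guarantees follow from splitting $\|x\|^2$ along an orthonormal basis.

**Limitations.** Theorem 1 and the ideas credited in Section 2 are known, and the earlier arguments are individually short. The simplification consists in removing their supporting machinery and replacing three estimates by one. As in [13], the subproblems are solved exactly. Theorem 2 gives no bound on the width or on $\rho$.

## A Mathematical Appendix

### A.1 Proof of Lemma 1

Take $z$ so close to $x$ that $\ell_i(z)$ has the sign of $\ell_i(x)$ whenever $\ell_i(x)\ne0$. The inequality $\sigma(t)\ge H(\ell_i(z))\,t$ holds for all $t$, with equality at $t=\ell_i(x)$. Replacing each $\sigma(\ell_i(\cdot))$ in $h$ by $H(\ell_i(z))\,\ell_i(\cdot)$ therefore gives an affine function of slope $v(z)$ that lies below $h$ and equals it at $x$. $\square$

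### A.2 Proof of Lemma 2

Put $z=(1-t)x+tT(u)$. Since $g_u$ is convex and $g_u(T(u))<g_u(x)$, we have $g_u(z)<g_u(x)$. Since $x$ minimizes $h_u$,

$$E(z)=g_u(z)-h_u(z)<g_u(x)-h_u(x)=E(x).\qquad\square$$

### A.3 Proof of Theorem 1

Lemma 1 allows us to take $u=v(x)$ and $t=1$ in Lemma 2. Hence, for every $x$,

$$S(x)=x\quad\text{or}\quad E(S(x))<E(x).\tag{4}$$

*Termination.* Since $v$ takes finitely many values, the sequence visits finitely many points. Let $x^*$ be one of least energy among them. By (4), $S(x^*)=x^*$, so the sequence stays at $x^*$. By (2) and Lemma 1, $v(x^*)\in\partial g(x^*)\cap\partial h(x^*)$.

*Necessity of (3).* If $u\in\partial h(x^*)\setminus\partial g(x^*)$, then $T(u)\ne x^*$ by (2). Lemma 2 gives points of lower energy arbitrarily close to $x^*$.

*Sufficiency of (3).* For $z$ near $x^*$, Lemma 1 gives $v(z)\in\partial h(x^*)\subseteq\partial g(x^*)$. Thus $S(z)=x^*$ by (2), and $E(x^*)\le E(z)$ by (4). $\square$
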